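# The exact limiting form of weighted Weiss-Weinstein bounds for arbitrary densities and supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The small-shift limit of the Bayesian large-error bounds of Chaumette, Renaux and El Korso is determined for every joint density, every measurable support and every square integrable function to be estimated. It is the Bobrovsky-Mayer-Wolf-Zakai bound (BMZB), with an explicit nonnegative term added to the denominator. This yields a necessary and sufficient condition for a nonzero limit and corrects the earlier endpoint formula. For differentiable weights, 1/2 is shown to be the only Weiss-Weinstein exponent whose limit is the BMZB in every model. Moving the test points along the flow of the weight recovers every scalar BMZB, and every BMZB with a Lipschitz weight in any dimension. The same authors' conjecture on the threshold region is disproved for single tone estimation.

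## I. Introduction

The minimum mean square error (MSE) of a Bayesian estimation problem is rarely available in closed form, so estimators are usually compared with lower bounds [2]. Many of these come from one covariance inequality [5]. Its small-error instances are the Bayesian Cramér-Rao bound (BCRB) [1] and its weighted version, the BMZB [6], [7]. Its large-error instances, such as the Bobrovsky-Zakai bound [3] and the Weiss-Weinstein bound (WWB) [4], replace derivatives by shifts of size $h$ and can detect threshold effects.

Chaumette, Renaux and El Korso [8] connected the two groups through a class of weighted large-error bounds. Their Propositions 1 and 2 concern the limit $h\to0$. They assume that the posterior support is a countable union of intervals, together with piecewise $\mathcal C^1$ conditions inside the intervals and $\mathcal C^2$ conditions near the endpoints. They state that the limit is nonzero exactly when the weighted density vanishes at the endpoints, and that it is then the BMZB corrected by endpoint terms.

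Later work has tightened the family by conditioning on the data [9], optimized the weight [10]–[12], and proved the BCRB under differentiability in quadratic mean [13]. Takatsu and Kuchibhotla [14] obtained a finite-shift Hellinger bound which recovers sharp constants in regular models. It is also known that the $\chi^2$ divergence may fail to have the Fisher information as its local limit when the Hellinger distance does [16, Ch. 7]. To our knowledge, the limit of the weighted class has not been characterized beyond [8].

The main contribution of this paper is such a characterization, under only the integrability conditions used to define the bounds (Proposition 1). The correction to the BMZB comes from the points where the density is small compared with its local average. For differentiable weights it is a truncated moment of the likelihood ratio, and all Weiss-Weinstein exponents are covered (Proposition 2). Even under the hypotheses of [8], the limit can be any fraction of the value stated there (Proposition 3). We then construct large-error bounds which avoid this loss (Proposition 4).

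Two classical ideas are used: the characterization of Sobolev functions by difference quotients, and Le Cam's use of square roots of densities [15, Ch. 7]. Shifts of the joint density are treated as a location model in [13], [14], and weights are treated as vector fields in [7], [10].

The results are applied to the Gaussian model with uniform prior. There the limits found in [8] are confirmed, while the conjecture concluding [8] is disproved (Proposition 5).

## II. The class of weighted Weiss-Weinstein bounds

The parameter $\theta$ belongs to $\mathbb R^d$. We take $d=1$, except in Proposition 4 and in the definitions and lemma that it uses. A prime denotes $\partial/\partial\theta$, and $\tau_hf(\mathbf x,\theta)=f(\mathbf x,\theta+h)$. "Absolutely continuous" is abbreviated AC. We use the convention $0^0=0$.

### A. Definitions and assumptions

The observation $\mathbf x$ belongs to a $\sigma$-finite measure space $(\mathcal X,d\mathbf x)$. The joint density $p(\mathbf x,\theta)$ is only assumed measurable, and $\mathcal S=\{p>0\}$. The space $\mathcal L_2$ has norm $\|f\|=E[f^2]^{1/2}$, whereas $L^1$ and $L^2$ refer to $d\mathbf x\,d\theta$. We assume throughout:

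- **A1)** the function $g(\theta)$ to be estimated belongs to $\mathcal L_2$;
- **A2)** the weight $q(\mathbf x,\theta)\in\mathbb R^d$ is measurable, is not almost surely zero, and satisfies $E[\,|q|\mid\mathbf x]<\infty$ almost surely.

We write $t=qp$, which is zero outside $\mathcal S$.

### B. Background on the large-error bounds

Set
$$B(\psi)=E[g\psi]^2/\|\psi\|^2,$$
with $B(\psi)=0$ if $\|\psi\|\in\{0,\infty\}$. When $E[\psi\mid\mathbf x]=0$, this is a lower bound on the MSE of every estimator [5].

On $\mathcal S$, let $L_h=\tau_hp/p$. For $h\ne0$ and $s\in[0,1]$, define
$$\psi_q^{h,s}=(\tau_hq)L_h^s-qL_{-h}^{1-s},\qquad \mathrm{WWB}_q^{h,s}=B(\psi_q^{h,s}),\qquad \mathrm{BLB}_q^h=\mathrm{WWB}_q^{h,1}.\tag{1}$$
Propositions 1 and 2 of [8] concern $\mathrm{BLB}_q^h$, and $\mathrm{WWB}_q^{h,s}$ is the modified WWB of [8, Sec. IV-B]. The usual WWB corresponds to $q=1$. Note that
$$p\,\psi_q^{h,s}=\tau_ht^h-t^h,\qquad t^h=q\,p^s(\tau_{-h}p)^{1-s}.\tag{2}$$
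Thus the conditional mean is zero whenever $t^h(\mathbf x,\cdot)$ is integrable.

### C. Admissible weights and the BMZB

We call $q$ *admissible* if there is $\psi_q\in\mathcal L_2$ such that, for almost every $\mathbf x$,
$$\operatorname{div}_\theta(qp)=\psi_q\,p\quad\text{in the sense of distributions on the whole of }\mathbb R^d.\tag{3}$$
Testing (3) against expanding cutoff functions gives $E[\psi_q\mid\mathbf x]=0$. We set
$$J_q=\|\psi_q\|^2,\qquad \mathrm{BMZB}_q=B(\psi_q),$$
and $\mathrm{BMZB}_q=0$ if $q$ is not admissible.

For $d=1$, admissibility means that $t(\mathbf x,\cdot)$ has an AC version on $\mathbb R$ and that $J_q=\iint_{\mathcal S}(t')^2/p$ is finite. Indeed, $t'=0$ almost everywhere on $\{t=0\}$. Moreover $J_q>0$, since an integrable constant is zero.

If $g$ is locally AC and $E|g'q|<\infty$, integration by parts against truncations of $g$ gives $E[g\psi_q]=-E[g'q]$. This recovers the usual expression of the BMZB.

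## III. The limiting forms and their relationship with the BMZBs

Fix any constant $M>1$. All limits below may also be taken from one side, or along a sequence.

### A. Case of an arbitrary weight

Let $\bar f_h=(2|h|)^{-1}\int_{-|h|}^{|h|}\tau_uf\,du$ denote the local average of $f$, and define
$$V_h=\{\bar p_h>Mp>0\},\qquad \Gamma_q^h=h^{-2}E\big[(\psi_q^{h,1})^2\,1_{V_h}\big]\in[0,\infty].$$

**Proposition 1.** *Under A1) and A2), as $h\to0$:*

- *if $q$ is not admissible, then $\mathrm{BLB}_q^h\to0$;*
- *if $q$ is admissible, then*
$$\mathrm{BLB}_q^h=\frac{E[g\psi_q]^2}{J_q+\Gamma_q^h}+o(1).\tag{4}$$

*Hence $\limsup\mathrm{BLB}_q^h>0$ if and only if $\mathrm{BMZB}_q>0$ and $\liminf\Gamma_q^h<\infty$. A nonzero $\mathrm{BMZB}_q$ is the limit if and only if $\Gamma_q^h\to0$.*

*Proof:* see Appendix B.

Three consequences follow.

- In every model, $\limsup\mathrm{BLB}_q^h\le\mathrm{BMZB}_q$.
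- Suppose that the ratio of any two positive values of $p(\mathbf x,\cdot)$ is at most $M$. Then $V_h$ is empty, and the limit is $\mathrm{BMZB}_q$ for every weight and every measurable support.
- The corrections at finite endpoints in [8] vanish whenever $J_q<\infty$. Under the hypotheses made there, $q^2p'=2qt'-(qt)'$ tends to $q(a)t'(a)$ at an endpoint $a$ with $t(a)=0$. If this value is nonzero, then $p$ vanishes linearly at $a$, and $(t')^2/p$ is not integrable.

### B. Case of a differentiable weight

The weight is chosen by the user, so it is reasonable to place regularity on it rather than on the model. Consider:

- **A3)** $q(\mathbf x,\cdot)$ is locally AC on $\mathbb R$, both $q$ and $q'$ belong to $\mathcal L_2$, and $(\tau_hq-q)/h\to q'$ in $\mathcal L_2$.

This holds for bounded, uniformly Lipschitz weights. If the prior density is bounded, it also holds for every $q(\theta)$ in the Sobolev space $H^1(\mathbb R)$. Define
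$$\Delta_q^{h,s}=\begin{cases}h^{-2}E\big[(\tau_hq)^2L_h^{2s}\,1_{\{L_h>M\}}\big],&s>1/2,\\ 0,&s=1/2,\\ h^{-2}E\big[q^2L_{-h}^{2-2s}\,1_{\{L_{-h}>M\}}\big],&s<1/2.\end{cases}$$

**Proposition 2.** *Under A1)–A3), $q$ is admissible if and only if*
$$q\sqrt p\ \text{ has a weak }\theta\text{-derivative in }L^2.\tag{5}$$
*For every $s\in[0,1]$, as $h\to0$:*

- *if (5) fails, then $\mathrm{WWB}_q^{h,s}\to0$;*
- *if (5) holds, then*
$$\mathrm{WWB}_q^{h,s}=\frac{E[g\psi_q]^2}{J_q+\Delta_q^{h,s}}+o(1).\tag{6}$$

*In particular, $\mathrm{WWB}_q^{h,1/2}\to\mathrm{BMZB}_q$ in every model.*

*Proof:* see Appendix C.

For the other exponents, a nonzero BMZB is therefore the limit exactly under the Lindeberg-type condition $\Delta_q^{h,s}\to0$.

## IV. Examples and modified bounds

### A. Sharpness of the correction terms

**Proposition 3.** *Let $g(\theta)=\theta$.*

- *There is a model with $q=1$ and $\mathrm{BMZB}_q>0$ in which $\mathrm{WWB}_q^{h,s}=0$ for all $h\neq0$ and all $s\ne1/2$.*
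- *For every $s\in(1/2,1]$ and $\kappa\in[0,1)$, there are a model and a Lipschitz weight such that $\mathrm{BMZB}_q>0$, $\psi_q^{h,s}\in\mathcal L_2$ for small $h$, and*
$$\lim_{h\to0}\mathrm{WWB}_q^{h,s}=\kappa\,\mathrm{BMZB}_q.$$

*Proof:* see Appendix D.

In the second construction the posterior support is a bounded interval, $t$ is continuous and piecewise linear, and $q$ vanishes near both endpoints. For $s=1$, all the hypotheses of [8, Prop. 1] hold, and that proposition would give the limit $\mathrm{BMZB}_q$. Its sufficiency statement and its formula therefore both need the correction in (4).

### B. Test points moved along the flow of the weight

Instead of multiplying by $q$, one can use $q$ as the velocity of the test point. We define a test point $\Phi_h(\theta)$ and a ratio $\Lambda_h$ in two situations.

**(a)** Let $d\ge1$, and let $q(\mathbf x,\cdot)$ be Lipschitz on $\mathbb R^d$ for every $\mathbf x$. Take for $\Phi_h$ the flow of $\dot\theta=q(\mathbf x,\theta)$, and set
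$$\Lambda_h=p(\mathbf x,\Phi_h(\theta))\,|\det\nabla\Phi_h(\theta)|\,/\,p(\mathbf x,\theta).$$

**(b)** Let $d=1$, let $q$ be any admissible weight, and use the AC version of $t$. In the component of $\{t(\mathbf x,\cdot)\ne0\}$ containing $\theta$, define
$$\int_\theta^{\Phi_h(\theta)}\frac{du}{q(\mathbf x,u)}=h,\qquad \Lambda_h=\frac{t(\mathbf x,\Phi_h(\theta))}{t(\mathbf x,\theta)}.$$
Set $\Lambda_h=0$ if there is no such point, or if $t(\mathbf x,\theta)=0$.

**Proposition 4.** *In both situations, $\chi_q^h=\sqrt{\Lambda_h}-\sqrt{\Lambda_{-h}}$ belongs to $\mathcal L_2$ and has zero conditional mean. The resulting lower bound satisfies*
$$\lim_{h\to0}B(\chi_q^h)=\mathrm{BMZB}_q.$$
*If $q$ is admissible, then $\|\chi_q^h\|^2\le h^2J_q$ for all $h$, and $\chi_q^h/h\to\psi_q$ in $\mathcal L_2$.*

*Proof:* see Appendix E.

Since the convergence is in $\mathcal L_2$, the matrix bound built from finitely many admissible weights also converges, provided the limiting Gram matrix is invertible.

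## V. Application to a Gaussian model with uniform prior

### A. The limiting forms

Let $\mathbf x=\mathbf m(\theta)+\mathbf n\in\mathbb C^N$. Here $\mathbf m$ is $\mathcal C^1$, $\theta$ is uniform on $[0,1]$, and $\mathbf n$ is independent circular Gaussian noise with covariance $\sigma^2\mathbf I$. Take $g(\theta)=\theta$, and let $q\in H^1(\mathbb R)$ be nonzero and vanish outside $[0,1]$. Then $q$ is bounded and admissible, and, as in [8],
$$\mathrm{BMZB}_q=\frac{(\int q)^2}{\int(q')^2+\int c\,q^2},\qquad c=\frac{2|\mathbf m'|^2}{\sigma^2}.\tag{7}$$

If $\theta$ and $\theta+h$ lie in $[0,1]$, then
$$E[L_h^k\mid\theta]=e^{k(k-1)\delta},\qquad \delta=|\mathbf m(\theta+h)-\mathbf m(\theta)|^2/\sigma^2=O(h^2).\tag{8}$$
Hence $E[(L_h-1)^4\mid\theta]=e^{12\delta}-4e^{6\delta}+6e^{2\delta}-3=O(h^4)$. Take $M=2$. Since $L^2\le4(L-1)^4$ for $L>2$, we obtain $\Delta_q^{h,s}=O(h^2)$. By Proposition 2, the limiting form is (7) for every $s$.

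### B. Comparison of weights for a single tone

It is conjectured in [8, Sec. VI] that if one of two large-error bounds has the tighter nonzero limiting form in the asymptotic region, then it is also the tighter bound in the threshold region. The evidence came from the single tone
$$\mathbf m(\theta)=\alpha\,(e^{j2\pi n\theta})_{0\le n<N},$$
with signal to noise ratio (SNR) $\rho=|\alpha|^2/\sigma^2$.

Let $q_A$ and $q_B$ be the symmetric triangular functions of height one supported on $[\frac{1-\ell}2,\frac{1+\ell}2]$ and $[1-\frac\ell2,1]$, respectively.

**Proposition 5.** *For every $N\ge2$ there is $\ell>0$ such that, for all $\rho>0$ and all $s\in[0,1]$,*
$$\mathrm{BMZB}_{q_A}>2\,\mathrm{BMZB}_{q_B}>0,\qquad \sup_h\mathrm{WWB}_{q_A}^{h,s}\le\tfrac34\sup_h\mathrm{WWB}_{q_B}^{h,s}.$$

*Proof:* see Appendix F.

The two orderings are opposite at every SNR, so the conjecture fails however the regions are delimited. It fails both for the modified WWB and for the modified Bobrovsky-Zakai bound ($s=1$). The weight $q_B$ detects the ambiguity between frequencies near 0 and near 1, which has no effect on (7).

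## VI. Conclusion

The limiting form of the weighted class of [8] has been obtained with no regularity condition on the density, its support or the estimated function. It never exceeds the BMZB, and the loss is given by (4) and (6). The exponent 1/2 removes this loss for differentiable weights. Test points moved along the flow remove it for all admissible scalar weights and for Lipschitz vector weights. Non-Lipschitz weights in dimension $d\ge2$ are not covered. Finally, ranking weights by their limiting forms need not rank the associated large-error bounds.

## VII. Appendix

We repeatedly use the continuity of translations in $L^1$ and $L^2$. In particular, $E|L_h-1|\le\|\tau_hp-p\|_{L^1}\to0$, so $L_{\pm h}\to1$ in probability.

### A. Two lemmas

By A2), there are increasing sets $\mathcal X_n$ whose union has probability one, with $E[|q|1_{\mathcal X_n}]<\infty$. A *test function* is a finite linear combination of functions $1_A(\mathbf x)\phi(\theta)$, where $A$ is a measurable subset of some $\mathcal X_n$ and $\phi\in\mathcal C_c^\infty(\mathbb R^d)$.

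Test functions are dense in $\mathcal L_2$. Indeed, if $f$ is orthogonal to all of them, a countable dense family of $\phi$ shows that $fp=0$ almost everywhere.

**Lemma 1.** *Suppose that, for every test function $\varphi$,*
$$\lim_{h\to0}E[\varphi\,\xi_h]=-E[q\cdot\nabla\varphi].\tag{9}$$

1. *If $\|\xi_h\|$ is bounded along a sequence $h\to0$, then $q$ is admissible and $\xi_h\to\psi_q$ weakly along that sequence.*
2. *If $q$ is not admissible, then $B(\xi_h)\to0$.*
3. *If $q$ is admissible and $J_q>0$, then $B(\xi_h)=E[g\psi_q]^2/\|\xi_h\|^2+o(1)$.*

*Proof.* Any weak limit point $\psi$ satisfies $E[\varphi\psi]=-E[q\cdot\nabla\varphi]$. Varying $A$, and then $\phi$ in a countable family dense for the $\mathcal C^1$ norm, gives (3). Weak compactness proves item 1.

Next consider a sequence along which $\|\xi_h\|\to\infty$. Terms of infinite norm have $B(\xi_h)=0$. For the others,
$$\sqrt{B(\xi_h)}\le\|g-\varphi\|+|E[\varphi\xi_h]|/\|\xi_h\|.$$
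By (9) and density, $B(\xi_h)\to0$. Together with item 1, this proves item 2. It also proves item 3 along such sequences.

Along bounded sequences, $E[g\xi_h]\to E[g\psi_q]$ and $\liminf\|\xi_h\|^2\ge J_q>0$, which again gives item 3. Every sequence has a subsequence of one of these two types. ∎

**Lemma 2.** *Let $y\ge0$ be locally AC on $\mathbb R$, with $y'=f\sqrt y$ and $f$ locally integrable. Then $\sqrt y$ is locally AC, with derivative $\frac12f1_{\{y>0\}}$.*

*Proof.* Integrate $(\sqrt{y+\varepsilon})'=\frac12f\sqrt{y/(y+\varepsilon)}$, and let $\varepsilon\to0$ by dominated convergence. ∎

### B. Proof of Proposition 1

**Step 1.** For $\xi_h=\psi_q^{h,s}/h$, identity (2) gives
$$E[\varphi\xi_h]=\iint\frac{\tau_{-h}\varphi-\varphi}{h}\,t^h.$$
The difference quotient converges uniformly to $-\varphi'$. Thus (9) holds as soon as
$$t^h\to t\quad\text{in }L^1(\mathcal X_n\times\mathbb R)\text{ for every }n.\tag{10}$$
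Now take $s=1$. The distance in (10) is $E[|q|1_{\mathcal X_n}1_{\{L_{-h}=0\}}]$, which tends to zero. Lemma 1 applies and settles the non-admissible case.

**Step 2.** Let $q$ be admissible. Since $\tau_{-h}t=0$ where $L_{-h}=0$, we have, almost everywhere on $\mathcal S$,
$$p\,\xi_h=\begin{cases}h^{-1}\int_0^h\tau_u(\psi_qp)\,du,&L_{-h}>0,\\[2pt] h^{-1}\int_{-h}^h\tau_u(\psi_qp)\,du,&L_{-h}=0.\end{cases}\tag{11}$$
The first expression tends to $\psi_qp$ in $L^1$, and the probability of the second case tends to zero. Also $(M-1)\Pr(V_h)\le\|\bar p_h-p\|_{L^1}\to0$. Hence $\xi_h1_{\mathcal S\setminus V_h}\to\psi_q$ in probability.

Put $f=\psi_q^2p\in L^1$. In both cases of (11), the Cauchy-Schwarz inequality gives $(p\xi_h)^2\le4\bar p_h\bar f_h$. Therefore
$$p\,\xi_h^2\,1_{\mathcal S\setminus V_h}\le4M\bar f_h.$$
The right side converges in $L^1$. The generalized dominated convergence theorem, applied along almost everywhere convergent subsequences, yields $E[\xi_h^21_{\mathcal S\setminus V_h}]\to J_q$. Thus
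$$\|\xi_h\|^2=J_q+\Gamma_q^h+o(1).$$
Since $J_q>0$, Lemma 1 gives (4). ∎

### C. Proof of Proposition 2

Write $r=\sqrt p$, $w=qr$ and $\xi_h=\psi_q^{h,s}/h$.

**Step 1: Lemma 1 applies.** The number $p^s(\tau_{-h}p)^{1-s}$ lies between $p$ and $\tau_{-h}p$. Hence
$$\|t^h-t\|_{L^1}\le\iint|q|\,|\tau_{-h}p-p|\le E|\tau_hq-q|+\|\tau_{-h}t-t\|_{L^1}\to0.$$
This proves (10) for every $s$.

**Step 2: admissibility implies (5).** Let $q^\pm$ denote the positive and negative parts of $q$. With the AC version of $t$, the functions $y_\pm=\pm q^\pm t$ are locally AC and equal $(w^\pm)^2$ almost everywhere. The product rule gives
$$y_\pm'=\pm q^\pm p\,(q'+\psi_q)=\pm\sqrt{y_\pm}\;r(q'+\psi_q).$$
By Lemma 2, $w^\pm$ have weak derivatives bounded by $\frac12r|q'+\psi_q|\in L^2$. So (5) holds.

**Step 3: decomposition under (5).** By A3) and (5),
$$D_h:=\tau_hq\,\frac{\tau_hr-r}{h}=\frac{\tau_hw-w}{h}-r\,\frac{\tau_hq-q}{h}\longrightarrow D:=w'-rq'\quad\text{in }L^2.$$
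Consequently $\tau_{-h}D_h=q(r-\tau_{-h}r)/h$ also tends to $D$ in $L^2$.

For $a\in[0,1]$, let $e_a(y)=y^a1_{\{y>M\}}$ if $a>1/2$, and $e_a=0$ otherwise. The function
$$k_a(y)=\frac{y^a-e_a(y)-1}{\sqrt y-1},\qquad k_a(1)=2a,$$
is bounded on $[0,\infty)$ and continuous at 1. Substitution in (1) gives $\xi_h=\zeta_h+\eta_h$ on $\mathcal S$, where
$$\zeta_h=\frac{\tau_hq-q}{h}+k_s(L_h)\frac{D_h}{r}+k_{1-s}(L_{-h})\frac{\tau_{-h}D_h}{r},$$
$$\eta_h=\frac{(\tau_hq)\,e_s(L_h)-q\,e_{1-s}(L_{-h})}{h}.$$
The factors $k_s(L_h)$ and $k_{1-s}(L_{-h})$ are bounded and converge in probability to $2s$ and $2-2s$. Hence $\zeta_h\to q'+2D/r$ in $\mathcal L_2$, whatever $s$.

For $s=1/2$ we have $\eta_h=0$. Item 1 of Lemma 1 then shows that $q$ is admissible and that this limit is $\psi_q$.

**Step 4: the second moment.** By definition, $\|\eta_h\|^2=\Delta_q^{h,s}$. If this is infinite, so is $\|\xi_h\|$. Otherwise, note that $\eta_h$ vanishes outside $W_h=\{\max(L_h,L_{-h})>M\}$, whose probability tends to zero. Since $\zeta_h$ converges in $\mathcal L_2$,
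$$|E[\zeta_h\eta_h]|\le\|\zeta_h1_{W_h}\|\,\|\eta_h\|=o(1)\,(\Delta_q^{h,s})^{1/2}.$$
Thus $\|\xi_h\|^2=(J_q+\Delta_q^{h,s})(1+o(1))$. Items 2 and 3 of Lemma 1 complete the proof. ∎

### D. Proof of Proposition 3

**First construction.** Let $\theta$ be independent of $\mathbf x$, with density $f(\theta)\propto e^{-1/(1-\theta^2)}$ on $(-1,1)$. Its Fisher information is finite, so $\mathrm{BMZB}_1>0$.

Let $s>1/2$ and $0<h<2$. Near $\theta=-1$ we have $L_{-h}=0$, while $f(\theta+h)$ is bounded away from zero and $f^{1-2s}$ is not integrable. Hence $\|\psi_1^{h,s}\|=\infty$. The other cases with $|h|<2$ follow from the symmetry of $f$ and from $\psi_1^{h,s}=-\psi_1^{-h,1-s}$. For $|h|\ge2$, $\psi_1^{h,s}=0$.

**Second construction.** Let $x\in(0,1)$, and let $\beta(x)$ be either $\lambda x^{-2}$ with $\lambda>0$, or $x^{-3}$. Set
$$\varepsilon(x)=\min\{1/3,\ \beta(x)^{-1/(2s-1)}\},\qquad q(x,\theta)=(x-|\theta|)^+,$$
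$$p(x,\theta)=Z^{-1}\big(1_{\{|\theta|\le x\}}+\varepsilon(x)1_{\{x<|\theta|<2\}}\big),$$
where $Z$ normalizes $p$. Then $t=q/Z$, $J_q=1/Z$ and $E[q]=1/(3Z)$. In particular, $\mathrm{BMZB}_q>0$.

Take $M=2$ and $0<h<1$; negative shifts are symmetric. We have $L_h>2$ exactly when $\theta<-x$ and $|\theta+h|\le x$. Define
$$Q(u)=\int_{-1}^{u-1}\big((1-|z|)^+\big)^2dz\le\min\{u^3/3,\ 2/3\}.$$
Then
$$Z\Delta_q^{h,s}=h^{-2}\int_0^1\varepsilon(x)^{1-2s}x^3Q(h/x)\,dx=h^{-2}\int_0^1\beta(x)x^3Q(h/x)\,dx+O(h),$$
because $\varepsilon^{1-2s}-\beta$ is bounded. This is finite for both choices of $\beta$, so $\psi_q^{h,s}\in\mathcal L_2$ for small $h$ by Appendix C.

For $\beta=\lambda x^{-2}$, the substitution $u=h/x$ gives
$$Z\Delta_q^{h,s}\to\lambda C,\qquad C=\int_0^\infty Q(u)u^{-3}du\in(0,\infty).$$
By (6), $\kappa=1/(1+\lambda C)$, which takes every value in $(0,1)$. For $\beta=x^{-3}$, we have $Z\Delta_q^{h,s}\ge Q(1)/h+O(h)\to\infty$, so $\kappa=0$. ∎

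### E. Proof of Proposition 4

**Situation (a), Step 1.** Fix $\mathbf x$, and let $\lambda$ be the Lipschitz constant of $q(\mathbf x,\cdot)$. The maps $\Phi_h$ are bi-Lipschitz, with Jacobians between $e^{-d\lambda|h|}$ and $e^{d\lambda|h|}$. Hence
$$U_hf=(f\circ\Phi_h)\,|\det\nabla\Phi_h|^{1/2}$$
defines a unitary group on $L^2(\mathbb R^d)$. It is strongly continuous, as one checks first on compactly supported continuous functions. By dominated convergence in $\mathbf x$, it is also strongly continuous on $L^2$.

With $r=\sqrt p$, we have $r\chi_q^h=U_hr-U_{-h}r$ on $\mathcal S$, so $\|\chi_q^h\|\le2$. For bounded $\varphi$, unitarity gives
$$E[\varphi\chi_q^h]=\iint(\varphi-\varphi\circ\Phi_h)\,r\,U_hr.$$
Taking $\varphi=1_A(\mathbf x)$ shows that the conditional mean is zero.

Choose $\mathcal X_n$ so that, in addition, $|q(\mathbf x,0)|+\lambda\le n$ on $\mathcal X_n$. For a test function, $(\varphi-\varphi\circ\Phi_h)/h$ then converges boundedly to $-q\cdot\nabla\varphi$, while $rU_hr\to p$ in $L^1$. Thus $\chi_q^h/h$ satisfies (9), and Lemma 1 settles the non-admissible case.

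**Situation (a), Step 2.** Let $q$ be admissible, and fix $\mathbf x$ such that (3) holds and $r,\psi_qr\in L^2(\mathbb R^d)$. By mollification, (3) can be tested against compactly supported Lipschitz functions.

For $\phi\in\mathcal C_c^\infty$, the function $\phi_h=\phi\circ\Phi_{-h}$ is of this kind. The group law gives $\partial_h\phi_h=-q\cdot\nabla\phi_h$ almost everywhere. Therefore
$$\frac{d}{dh}\int\phi\,(U_hr)^2d\theta=\frac{d}{dh}\int\phi_h\,p\,d\theta=\int\phi_h\psi_q\,p\,d\theta=\int\phi\,(U_hr)\,U_h(\psi_qr)\,d\theta.$$
It follows that, for each $h$ and almost every $\theta$,
$$(U_hr)^2=r^2+\int_0^h(U_ur)\,U_u(\psi_qr)\,du.$$

Call the right side $y(h)$. By Fubini's theorem, for almost every $\theta$ the function $y$ is locally AC and equals $(U_hr)^2$ for almost every $h$. Thus $y\ge0$ and $y'=\sqrt y\,U_h(\psi_qr)$. Since $U_h(\psi_qr)$ vanishes where $U_hr$ does, Lemma 2 gives
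$$\frac{U_hr-U_{-h}r}{h}=\frac1{2h}\int_{-h}^hU_u(\psi_qr)\,du.\tag{12}$$
The right side has $L^2$ norm at most $\sqrt{J_q}$ and tends to $\psi_qr$ in $L^2$. Restricting to $\mathcal S$ proves the norm inequality and the $\mathcal L_2$ convergence. The limit of $B(\chi_q^h)$ follows if $J_q>0$. If $J_q=0$, then $\chi_q^h=0$ and both bounds vanish.

**Situation (b).** Fix $\mathbf x$ outside a null set, and a component $I$ of $\{t\ne0\}$. On $I$, the function $1/q=p/t$ is locally integrable, of constant sign and almost everywhere nonzero. A primitive $z(\theta)$ therefore maps $I$ onto an open interval $I'$ and has a locally AC inverse.

Use $z$ as coordinate and put $f(z)=|t(\theta(z))|$. Then $\Phi_h$ is the translation by $h$, and
$$p\,d\theta=f\,|dz|,\qquad df/dz=\psi_qf.$$
The function $t$ tends to zero at both ends of $I$. At an infinite end, this follows from the integrability of $t$ and $t'$. So the extension of $f$ by zero is AC on $\mathbb R$. By Lemma 2, on $I'$,
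$$\sqrt{f(z)}\,\chi_q^h=\sqrt{f(z+h)}-\sqrt{f(z-h)}=\frac12\int_{-h}^h(\psi_q\sqrt f)(z+u)\,du.$$
The first equality gives $\int_I\chi_q^h\,p\,d\theta=0$. As in (12), the second gives
$$\int_I(\chi_q^h/h)^2p\,d\theta\le\int_I\psi_q^2\,p\,d\theta,\qquad \int_I(\chi_q^h/h-\psi_q)^2p\,d\theta\to0.$$
Both $\chi_q^h$ and $\psi_q$ vanish almost surely on $\{t=0\}$. Summing over $I$ and integrating over $\mathbf x$, with dominated convergence, finishes the proof. ∎

### F. Proof of Proposition 5

For the single tone, $c$ is constant. For a triangle of width $b$, formula (7) equals $3b/(48b^{-2}+4c)$. This proves the first inequality.

**Step 1: a formula for the bounds.** Let
$$v(h)=\sum_{n=0}^{N-1}(1-\cos2\pi nh),\qquad K=2\pi^2\sum_{n=0}^{N-1}n^2.$$
The function $v$ is even and 1-periodic. It satisfies $v(2h)\le4v(h)$ and $v(h)\le Kh^2$ for all $h$, and $v(h)\ge8h^2$ for $|h|\le1/2$.

Put $y=\rho v(h)$ and $I_h=[0,1]\cap[h,1+h]$. If $q$ vanishes on $I_h$, the bound is zero. Otherwise, expanding (1) with (8), as in [8, Sec. V-B], gives
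$$\mathrm{WWB}_q^{h,s}=\frac{h^2R\,F(y)}{1-\gamma G},\qquad R=\frac{(\int_{I_h}q)^2}{\int_{I_h}q^2},\qquad \gamma=\frac{\int_{I_h\cap I_{-h}}q\,\tau_hq}{\int_{I_h}q^2},$$
$$F(y)=\frac1{e^{4s^2y}+e^{4(1-s)^2y}},\qquad G=\frac{2e^{-2s(1-s)\rho v(2h)}}{e^{4s(2s-1)y}+e^{4(1-s)(1-2s)y}}.$$
The function $F$ is decreasing, and $F(y)\ge\frac12e^{-4y}$. The arithmetic-geometric mean inequality gives
$$F(y)\le\tfrac12e^{-y},\qquad G\le e^{-2s(1-s)\rho v(2h)-2(2s-1)^2y}\le e^{-\rho v(2h)/2}.\tag{13}$$

Assume $\ell\le1/4$. For $q_B$, take $h=1-\epsilon$, with $0<\epsilon\le\ell/4$ or $\epsilon=\ell/2$. In both cases $\gamma=0$ and $R=3\epsilon/4$. Therefore
$$W:=\sup_h\mathrm{WWB}_{q_B}^{h,s}\ge\tfrac34(1-\epsilon)^2\,\epsilon\,F(\rho v(\epsilon)).\tag{14}$$
For $q_A$, the Cauchy-Schwarz inequality gives $R\le\ell$, and the bound vanishes when $|h|\ge(1+\ell)/2$.

**Step 2: shifts with $\ell\le|h|<(1+\ell)/2$.** Here $\gamma=0$ for $q_A$. The function $v$ increases on $[0,1/(2N)]$ and has a positive minimum on $[1/(2N),3/4]$. For small $\ell$, it follows that $v(h)\ge v(\ell/2)$. Using (14) with $\epsilon=\ell/2$,
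$$\frac{\mathrm{WWB}_{q_A}^{h,s}}{W}\le\frac23\,\frac{(1+\ell)^2}{(1-\ell/2)^2}.\tag{15}$$

**Step 3: shifts with $0<|h|<\ell$.** The support of $q_A$ lies in $I_h\cap I_{-h}$. Hence $0\le\gamma\le1$ and
$$1-\gamma=\frac{\int(\tau_hq_A-q_A)^2}{2\int q_A^2}\ge c_0\frac{h^2}{\ell^2}$$
for an absolute constant $c_0>0$. Indeed, for the triangle $T$ of width one, $u^{-2}\int(\tau_uT-T)^2$ is continuous and positive on $(0,1]$ and has a positive limit at zero.

By (13), $F(y)\le\frac12e^{-8\rho h^2}$ and $G\le e^{-16\rho h^2}$. Since $1-\gamma G\ge\max(1-\gamma,1-G)$,
$$\mathrm{WWB}_{q_A}^{h,s}\le\frac\ell2\min\Big\{\frac{\ell^2}{c_0},\frac{h^2}{2\sinh(8\rho h^2)}\Big\}\le\frac\ell2\min\Big\{\frac{\ell^2}{c_0},\frac1{16\rho}\Big\}.$$

Take $\epsilon=\min\{\ell/4,(K\rho)^{-1/2}\}$. The last expression is at most $C_N\ell\epsilon^2$, where $C_N$ depends only on $N$. Since $\rho v(\epsilon)\le1$, inequality (14) gives $W\ge e^{-4}\epsilon/4$. Thus
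$$\mathrm{WWB}_{q_A}^{h,s}/W\le e^4C_N\ell^2.\tag{16}$$
For $\ell$ small enough, depending only on $N$, the right sides of (15) and (16) are at most $3/4$. ∎
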